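# Round-Robin Elastic Averaging Can Be Exponentially Faster Than Any Optimizer With Much Less Memory

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Pipeline parallelism with elastic averaging (EA-Pipe) keeps $N$ replicas of a model and couples them to a master model in round-robin order. The replicas are believed to help training avoid poor local minima, but they multiply the memory by $N$, and known convergence bounds do not show that this memory buys anything. In this study, we prove that it can buy an exponential speedup. For every elastic force in $(0,1/2]$ and every $N$ between a large constant and $e^{cd}$, we construct a family of smooth losses on $\mathbb R^d$ with the following properties. With a small constant learning rate, a long constant synchronization period, and sufficiently accurate gradients, EA-Pipe comes within $0.1$ of the global minimum using $O(N^2)$ gradient evaluations and $O(Nd)$ bits. In contrast, every randomized algorithm that queries values and gradients and stores at most $cNd$ bits needs exponentially many queries in $d$ to come within $1$ of the minimum. The constants depend only on the elastic force. Conversely, when gradient computations can be replayed, $K$ rounds of EA-Pipe can be reproduced with $O(K)$ stored vectors. The worst-case memory needed to match the algorithm in subexponential time is therefore of order $\min(N,K)$ models. The losses are designed for this purpose, and no claim is made about practical networks.

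**INDEX TERMS** Elastic averaging, lower bounds, memory complexity, non-convex optimization, pipeline processing.

## I. INTRODUCTION

Memory is a main constraint in training large deep neural networks. Pipeline parallelism relieves it by dividing a model among several computing nodes. However, a full pipeline holds many mini-batches at once, and keeping their forward and backward passes consistent requires several versions of the parameters [2], [3].

Jang, Yoo, and Yook [1] turned these versions into separate learners. Their method, EA-Pipe, trains $N$ replicas and couples them through the elastic averaging rule of Zhang, Choromanska, and LeCun [4]. They reported lower error rates than PipeDream in their larger experiments, and suggested that the freedom of the replicas may keep the master model out of local optima. They also identified the memory of the replicas as a drawback and left it to future work.

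This raises a basic question: can the benefit of the replicas be obtained without storing them? The convergence bounds in [1] and [5] cannot answer it. They control the gradient norm, and stochastic gradient descent (SGD) satisfies such a bound with one model. A comparison with a particular baseline cannot answer it either, because another optimizer might imitate the replicas through noise, momentum, restarts, compression, or recomputation.

In this paper, we show that in the worst case the answer is no. An elastic exchange can move a replica into a basin that can be located only by combining two previously found minima. Round-robin exchanges perform many such combinations side by side, and their intermediate results cannot all be discarded. Our contributions can be summarized in three points.

- We construct smooth losses on which EA-Pipe, started from identical replicas and run with a sufficiently long synchronization period, reaches a neighborhood of the global minimizer in $O(N^2)$ gradient evaluations.
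- We prove that on the same losses, every first-order algorithm with at most $cNd$ bits of memory needs $e^{\Omega(d)}$ queries. Its update rule, randomness, and computing power are unrestricted. To our knowledge, this is the first separation of a model-averaging method from all algorithms with substantially less memory.
- We show that $O(\min(N,K))$ stored vectors reproduce $K$ rounds of EA-Pipe on any loss, provided gradient computations can be replayed. The lower bound matches this order.

Section II reviews earlier work. Section III states the results, Section IV constructs the losses, and Section V discusses limitations. The proofs are given in the Appendices.

## II. RELATED WORK

### A. MEMORY IN PIPELINE PARALLELISM

PipeDream [2] stashes a version of the parameters for each active mini-batch. PipeDream-2BW [3] keeps the pipeline full with only two versions by accumulating gradients. Convergence theory for PipeDream is developed in [6]. In these methods, the stored versions are recent points of one trajectory. In EA-Pipe, they may lie in different basins of the loss, and our construction uses this difference.

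### B. BENEFITS OF MULTIPLE MODELS

Baldassi *et al.* [7] gave statistical-physics arguments and experiments indicating that coupled replicas find solutions missed by a single model. Recent theorems show that averaging the iterates of a Markov chain improves its performance in tensor estimation [8], [9]. A running average takes only one additional vector, so these results do not make a case for many replicas.

In evolutionary computation, Jansen and Wegener [10] constructed functions on which crossover is essential, and Storch [11] constructed functions on which a smaller population is drastically slower. These results compare specified classes of algorithms on bit strings. Our use of an elastic exchange is analogous to their use of crossover.

### C. MEMORY LOWER BOUNDS

Marsden *et al.* [12] proved that convex optimization with at most $d^{1.25-\delta}$ bits requires a superlinear number of queries. The memory threshold was later raised to nearly $d^2$ [13], [14]. Raz [15] proved an exponential sample lower bound for learning parities with small memory.

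Our proof uses three known ideas. The pyramid argument is due to Cook [16]. Converting a memory bound into a bound on the number of hidden values that an algorithm can predict comes from random-oracle pebbling [17], [18]. Hiding directions behind flat regions of a smooth function is standard in oracle lower bounds [19]. The new step is to make an existing training algorithm, with a stable learning rate, carry out the pyramid computation on a fixed smooth loss.

## III. MAIN RESULTS

### A. ALGORITHM

Algorithm 1 gives the updates of EA-Pipe [1] for whole parameter vectors. Here $\eta$, $\alpha$, and $\tau$ denote the learning rate, elastic force, and synchronization period. The pipeline interleaves the local steps of different replicas, which does not change their results.

**Algorithm 1** Round-Robin Elastic Averaging

> Set the master $\bar x$ and the replicas $x^1,\dots,x^N$ to $x_0$.
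> **for** round $r=0,1,2,\dots$ **do**
> &emsp;**for** $i=1,\dots,N$ **do**
> &emsp;&emsp;Repeat $\tau-1$ times: $x^i\leftarrow x^i-\eta g(x^i)$.
> &emsp;&emsp;$x\leftarrow x^i$
> &emsp;&emsp;$x^i\leftarrow x-\eta g(x)-\alpha(x-\bar x)$ &emsp;// exchange
> &emsp;&emsp;$\bar x\leftarrow\bar x+\alpha(x-\bar x)$
> &emsp;**end for**
> **end for**

We call an execution *$\varepsilon$-accurate* if $\|g(x)-\nabla f(x)\|\le\varepsilon$ at every evaluation and each updated vector is stored with an error of norm at most $\eta\varepsilon$. The errors may be adversarial.

### B. ALGORITHMS WITH BOUNDED MEMORY

We use the model of [12]. An *$M$-bit algorithm* retains a string of $M$ bits between queries. At each step, it chooses a point $x$ from this string and receives $f(x)$ and $\nabla f(x)$ exactly. It then computes a new string from the old string and the answer. Its output is chosen in the same way as a query.

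These rules may be arbitrary measurable functions. They may also depend on the step number and on a random seed that is independent of $f$. The seed is not charged to memory.

### C. SEPARATION AND MEMORY ANALYSIS

Write $f^*=\min f$.

**Theorem 1:** *For every $\alpha\in(0,1/2]$, there are positive constants $L,C,c,\varepsilon$, depending only on $\alpha$, with the following property. For all $d\ge C$ and integers $3\le n\le e^{cd}$, there are a point $x_0\in\mathbb R^d$ and a distribution over infinitely differentiable losses $f:\mathbb R^d\to\mathbb R$ such that:*

1) *Every $f$ has an $L$-Lipschitz gradient and a unique minimizer $x^*$. Moreover, $f(x_0)-f^*\le C$ and $f(x)-f^*\ge\frac14\|x-x^*\|^2$ for all $x$.*

2) *Let $N\ge2n+C$, $0<\eta\le1/(2L)$, and $\tau\ge C/\eta$. For every $f$ and every $\varepsilon$-accurate execution of Algorithm 1, replica $n$ attains loss at most $f^*+0.1$ within $2n$ rounds. After $2N$ rounds, and after every later round, the master has loss at most $f^*+0.1$.*

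3) *Every $M$-bit algorithm with $M\le cnd$ that makes at most $e^{cd}$ queries outputs a point of loss less than $f^*+1$ with probability at most $e^{-cd}$.*

Take $\eta=1/(2L)$ and the smallest permitted $\tau$ and $N$. Algorithm 1 then uses $O(N^2)$ gradient evaluations. The proof shows that its vectors stay in the ball of radius $2$. Rounding them to a grid of mesh $\eta\varepsilon/\sqrt d$ is permitted, and this ball contains $e^{O(d)}$ grid points. Thus $O(Nd)$ bits suffice. Statement 3 says that a small enough constant fraction of this memory does not.

Stochastic gradients are also covered. If their variance is $\sigma^2$, Chebyshev's inequality shows that mini-batches of size $O(1+\sigma^2N^2\tau)$ keep all gradient errors in the first $2N$ rounds below $\varepsilon$ with probability $0.99$.

The next result shows that the replicas can be eliminated when there are few rounds.

**Theorem 2:** *Let the loss be arbitrary, and suppose that each gradient computation and rounding operation can be repeated with the same result. Then all iterates of $K$ rounds of Algorithm 1 can be generated with $2K+O(1)$ stored vectors and at most $K$ times as many gradient evaluations.*

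Running Algorithm 1 directly takes $N+O(1)$ vectors, so $O(\min(N,K))$ vectors always suffice. Conversely, suppose $\min(N,K)$ is large and at most $e^{cd}$, and apply Theorem 1 with $n=\lfloor(\min(N,K)-C)/2\rfloor$. On that family, matching the best loss visited in $K$ rounds, to within $0.5$, requires $\Omega(\min(N,K)d)$ bits or exponentially many queries.

### D. COMPARISON TO SIMILAR WORKS

Statement 3 applies to every implementation that stores $k$ vectors with $b$ bits per coordinate, whenever $kb\le cn$. For fixed precision and large $n$, this includes SGD, momentum, Adam, iterate averaging, restarts, and PipeDream-2BW, with any schedules and any injected noise.

It also includes local SGD with full averaging [20]. Processing its workers one after another requires only the shared model, the current worker, and a running sum. The same is true of independent replicas that are averaged at the end. Thus, on these losses, both full synchronization and no synchronization fail, while elastic coupling succeeds.

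The convex lower bounds [12]–[14] are polynomial in $d$ and concern memory below $d^2$. Theorem 1 concerns a non-convex family. Its lower bound is exponential, and it holds at every memory scale from a large multiple of $d$ up to $e^{cd}$.

PipeDream stores about as many vectors as EA-Pipe, so Statement 3 does not cover it. Remark 1 shows that with a sufficiently small learning rate it fails for a simpler reason.

## IV. CONSTRUCTION OF THE LOSS

The loss has a bowl around the origin and many hidden wells. Each well has a *gate*, a small region from which gradient descent leads into the well. The gates are placed where the elastic exchanges will put the replicas. Throughout, set

$$\beta=1-\alpha,\qquad \rho=\alpha^5/20,\qquad \delta=\alpha^2/4.$$

### A. HIDDEN VECTORS

The wells are indexed by the nodes

$$V=\{(r,i):1\le i\le r\le2n-2\}\cup\{*\},\qquad *=(2n-1,n).$$

We call $r$ the row of $(r,i)$. Note that $|V|\le2n^2$.

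For each $t\in V$, draw an independent unit vector $u_t$. Its first two coordinates are zero, and the others are independent and uniform on $\{\pm(d-2)^{-1/2}\}$. The distribution in Theorem 1 is obtained by conditioning on

$$\mathcal E=\{|\langle u_t,u_{t'}\rangle|\le\varepsilon\text{ for all }t\ne t'\}.\tag{1}$$

Hoeffding's inequality gives $\Pr(\mathcal E)\ge1/2$ when $c$ is small and $d$ is large.

Let $x_0=e_1+e_2$. We regard the known coordinate vectors $e_1,e_2$ as row $0$.

### B. IDEAL TRAJECTORY

Put $v_{r,i}=u_{(r,i)}$ if $(r,i)\in V$, and $v_{r,i}=0$ otherwise. This is the intended position of replica $i$ just before its exchange in round $r$. Its intended position at the start of round $r$ is

$$p_{1,i}=\alpha\beta^{i-1}x_0,\qquad p_{r,i}=\beta v_{r-1,i}+\alpha^2\sum_{j<i}\beta^{i-1-j}v_{r-1,j}\quad(r\ge2).\tag{2}$$

For $r\ge2$, the *parents* of $(r,i)\in V$ are $(r-1,i)$, with weight $\beta$, and $(r-1,i-1)$, with weight $\alpha^2$, whenever these belong to $V$. The parents of $(1,1)$ are $e_1,e_2$, each with weight $\alpha$. Thus the weight $w_{tq}$ of a parent $q$ is its coefficient in $p_t$.

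Let $\ell_t$ be the sum of the squared coefficients of $p_t$. Since $\beta^2+\alpha^4/(1-\beta^2)\le\beta$ and $2\alpha^2\le\beta$, we have

$$\alpha^4\le\ell_t\le\beta.\tag{3}$$

If $t$ is the only parent of $t'$, with weight $w$, then (2) gives $\ell_{t'}\le w^2+\beta^2\ell_t$. Consequently,

$$\ell_t+w^2-\ell_{t'}\ge\alpha^5.\tag{4}$$

### C. GATES AND WELLS

Fix smooth functions $\omega,\chi:\mathbb R\to[0,1]$. Let $\omega=1$ on $(-\infty,\rho]$ and $\omega=0$ on $[2\rho,\infty)$. Let $\chi=1$ on $(-\infty,3]$ and $\chi=0$ on $[4,\infty)$.

Write $m_t(x)=\langle u_t,x\rangle$, with the same notation for $e_1,e_2$. Define

$$\begin{aligned}
\Gamma_t&=\omega(\|x\|^2-m_t^2-\ell_t)\prod_{q\text{ parent of }t}\omega(|m_q-w_{tq}|),\\
W_t&=\omega(\theta_t-m_t),\\
G_t&=1-(1-\Gamma_t)(1-W_t),
\end{aligned}\tag{5}$$

where $\theta_*=\alpha^2/2$ and $\theta_t=1-\alpha/2$ for $t\ne*$. The function $\Gamma_t$ detects the gate, and $W_t$ detects the well.

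Choose $\Lambda\ge8$ such that $(1-\rho/100)^\Lambda\le\rho/100$, and set

$$h(m)=(\Lambda+1)m-\tfrac\Lambda2m^2,\qquad Q(x)=\tfrac12\|x\|^2+\tfrac12\langle e_2,x\rangle^2.$$

With $B=1+24/\delta^2$ and $D=(B+1)\max_{|m|\le2}|h(m)|$, the loss is

$$f=Q-\chi(\|x\|^2)\Big[G_*\big(h(m_*)+D\big)+(1-G_*)\sum_{t\ne*}G_t\,h(m_t)\Big].\tag{6}$$

The quadratic $Q_t=Q-h(m_t)$ has minimizer $u_t$. In the gate of $t$, the gradient of this quadratic reveals $u_t$. Near the bottom of the well, the loss no longer depends on the parents. This prevents an algorithm from recovering discarded vectors by retracing its path.

## V. CONCLUSION AND FUTURE WORK

We have shown that the replicas in round-robin elastic averaging can give an exponential advantage over all first-order algorithms with substantially less memory. The memory drawback noted in [1] therefore cannot be removed by any method that preserves the attained loss on all smooth problems with polynomial overhead.

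The result has three limitations. The losses are constructed for a given elastic force and use the round-robin order. The constants are far from practical values. Finally, the proof needs enough local steps between exchanges, so it does not cover $\tau=1$, the setting of the experiments in [1]. Whether a comparable separation holds in that setting, or for losses arising from natural data, remains open.

## APPENDIX A
## PROOF OF THEOREM 1

The constants are chosen in the order $L,\varepsilon,c,C$. Constants hidden in $O(\cdot)$ depend only on $\alpha$ and not on the choice of $\varepsilon$.

A point $x$ *hits* $t\in V$ if $\|x\|\le2$ and $m_t(x)\ge\delta$. It *opens* $t$ if it hits all parents of $t$. By convention, every point opens $(1,1)$.

**Lemma 1:** *Replacing by zero any vectors whose nodes are neither hit nor opened by $x$ does not change $f$ in a neighborhood of $x$. If $\|x\|\le2$, then $G_t$ vanishes near $x$ for each such node. This holds with or without $\mathcal E$.*

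*Proof:* If $\|x\|>2$, then $f=Q$ near $x$. Otherwise, suppose $t$ is not hit. Since $\delta<\alpha^2/2-2\rho$, both $W_t$ and the gates of all children of $t$ vanish near $x$. This remains true if $u_t$ is replaced by zero.

Thus a nonzero gate belongs to an opened node and involves only that node and its parents, which are hit or belong to row $0$. A nonzero $W_t$ belongs to a hit node. None of these vectors is replaced. □

### A. PROOF OF STATEMENT 1

Take $\varepsilon\le\delta^2/8$. If $x$ hits $k$ nodes, summing their inner products and using (1) gives

$$k\delta\le2\sqrt{k+k^2\varepsilon}.$$

Hence $k\le8/\delta^2$. Each node has at most two children, so at most $B$ nodes are hit or opened.

By Lemma 1, near any point of the ball $\|x\|\le2$, formula (6) has at most $B$ nonzero functions $G_t$. Their first two derivatives are bounded in terms of $\alpha$. Outside the ball, $f=Q$. Therefore $f$ has an $L$-Lipschitz gradient for some $L=L(\alpha)$. We take $L\ge\max(\Lambda+2,1/\alpha)$.

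For $\|x\|\le2$, the choice of $D$ makes $h(m_*)+D$ nonnegative and at least as large as the sum in (6). Therefore

$$f(x)\ge\tfrac12\|x\|^2-h(m_*)-D.$$

Also $f(u_*)=-(\Lambda+1)/2-D$. Completing the square gives

$$f(x)-f(u_*)\ge\tfrac12\|x-u_*\|^2+\tfrac\Lambda2(m_*-1)^2.\tag{7}$$

For $\|x\|>2$, we have $f(x)-f(u_*)\ge\frac12\|x\|^2+4\ge\frac14\|x-u_*\|^2$.

Thus $x^*=u_*$ and quadratic growth holds. Smoothness bounds $f(x_0)-f^*$ by a constant. The same inequalities show that

$$f(x)<f^*+1\quad\Longrightarrow\quad x\text{ hits }*.\tag{8}$$

### B. PROOF OF STATEMENT 2

A *shrinking* of $p_{r,i}$ is obtained by multiplying each of its coefficients by a number in $[0,1]$.

**Lemma 2:** *Suppose $\|x-y\|\le\rho/10$. The following identities hold near $x$.*

- *(a) Let $t\in V$. If $y=p_t+bu_t$ with $0\le b\le1$, or if $y=u_t+p'$ for a shrinking $p'$ of $p_t$, then $f-Q_t$ is constant.*
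- *(b) If $y$ is a shrinking of $p_{r,i}$ with $(r,i)\notin V$ and $1\le r\le2n-1$, then $f=Q$. The same holds if $y=ae_1+a'e_2$ with $0\le a\le1$ and $0\le a'\le a^2$.*
- *(c) If $y=bu_*$ with $0\le b\le1$, then $f=Q-W_*(h(m_*)+D)$.*

*Proof:* In each case, the coefficients of the hidden vectors in $y$ sum to at most $2$. The squares of all coefficients also sum to at most $2$. Hence $\chi=1$ near $x$.

Evaluate each argument of $\omega$ *formally*, by using $y$ and treating its vectors as orthonormal. By (1), the actual argument at $x$ differs from the formal one by at most $0.6\rho+O(\varepsilon)<\rho$. Thus a formal argument at most $0$ makes that factor equal to $1$ near $x$. A formal argument at least $3\rho$ makes it equal to $0$. All evaluations below are formal.

**Case (a).** Write $t=(r,i)$. On the first segment, $\Gamma_t=1$. At points $u_t+p'$, we have $W_t=1$. Hence $G_t=1$ throughout.

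Every other hidden vector has coefficient at most $\beta$, and $u_*$ has coefficient zero unless $t=*$. All other functions $W_{t'}$ therefore vanish.

Now consider a gate $t'\ne t$. The point $y$ involves only $u_t$ and row $r-1$, so this gate vanishes unless $t'$ is in row $r$ or $r+1$. In those rows, $u_{t'}$ has coefficient zero. At points $u_t+p'$, the first factor of $\Gamma_{t'}$ vanishes, because its argument is at least $1-\ell_{t'}\ge\alpha$. It remains to check $y=p_t+bu_t$.

- Suppose $t'=(r,i')$ with $i'<r$. Its gate requires coefficient $\beta$ on $(r-1,i')$. Since $i'\ne i$, that coefficient is at most $\alpha^2\le\beta-1/4$.
- Suppose $t'=(r,r)$. Its gate requires coefficient $\alpha^2$ on $(r-1,r-1)$. Since $i<r$, that coefficient is $0$ or $\beta$.
- Suppose $t'$ is in row $r+1$. Its gate vanishes unless $t$ is its only parent and $|b-w_{t't}|<3\rho$. In that event, (4) gives $\ell_t+b^2-\ell_{t'}\ge\alpha^5-6\rho\ge3\rho$, so its first factor vanishes.

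This proves (a).

**Case (b).** All functions $W_t$ vanish. For a shrinking of $p_{r,i}$, only gates in row $r$ need to be checked.

- If $r=1$, then $i\ge2$, and the coefficient of $e_1$ is at most $\alpha-\alpha^2$. The gate requires $\alpha$.
- If $2\le r\le2n-2$, then $i>r$, and all coefficients are at most $\alpha^2-\alpha^3$. Every gate requires a coefficient at least $\alpha^2$.
- If $r=2n-1$, then $i\ne n$, and the coefficient of $(2n-2,n)$ is at most $\alpha^2$. The only gate in this row requires $\beta$.

For $y=ae_1+a'e_2$, only the gate $(1,1)$ matters. If $|a-\alpha|<3\rho$, then $a'\le(\alpha+3\rho)^2\le\alpha-3\rho$, so this gate vanishes too.

**Case (c).** Every parent has coefficient zero, so all gates vanish. Every $W_t$ with $t\ne*$ also vanishes. □

**Tracking one round.** Suppose a replica starts round $r\le2n-1$ within $O(\varepsilon)$ of $p=p_{r,i}$, where we set $p_{0,i}=x_0$. Let $q=Q_{(r,i)}$ if $(r,i)\in V$, and $q=Q$ otherwise. The minimizer of $q$ is $v=v_{r,i}$.

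A gradient step on $q$ contracts distances by a factor $1-\eta$. Each step of an $\varepsilon$-accurate execution has error at most $2\eta\varepsilon$. As long as $\nabla f=\nabla q$ at the iterates, the accumulated error is therefore at most $2\varepsilon$.

If $(r,i)\in V$, then $|\langle p,v\rangle|\le\varepsilon$ by (1). In either case, the iterate after $k$ steps is within $O(\varepsilon)$ of

$$(I-\eta\nabla^2Q)^kp+b_kv,\qquad b_k=1-(1-\eta(\Lambda+1))^k.\tag{9}$$

The first term multiplies the coefficient of $e_2$ by $a_k'=(1-2\eta)^k$ and all other coefficients by $a_k=(1-\eta)^k$. We have

$$a_k^3\le a_k'\le a_k^2,\qquad 1-b_k\le a_k^{\Lambda+1}.$$

If $v=0$, then (9) is a point of Lemma 2(b). Otherwise, either $a_k\ge1-\rho/100$, or the choice of $\Lambda$ gives $b_k\ge1-\rho/100$. Then (9) is within $3\rho/100$ of a point of Lemma 2(a).

For small $\varepsilon$, induction on $k$ shows that $\nabla f=\nabla q$ at every iterate. Choose $C$ so that $3(1-\eta)^{\tau-1}\le\varepsilon$. Just before the exchange,

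$$\|x^i-v_{r,i}\|\le3\varepsilon.\tag{10}$$

**Remark 1:** Consider the delayed iteration $x_{k+1}=x_k-\eta\nabla f(x_{k-N})$, with $x_k=x_0$ for $k<0$. Along the path of round $0$, gradients have norm at most $3$, so the delay causes a gradient error of at most $3L\eta N$. If $\eta\le\varepsilon/(3LN)$, the preceding induction applies for all time. This iteration then stays in the region where $f=Q\ge f^*+1$.

**Tracking the exchanges.** The master is updated by $\bar x\leftarrow\beta\bar x+\alpha x^i$, with rounding error at most $\eta\varepsilon\le\alpha\varepsilon$. By (10), replacing the replicas by the points $v_{r,i}$ and omitting rounding changes the master by at most $4\varepsilon$ during a round.

Since $v_{r,i}=0$ for $i>2n$ and $N\ge2n+C$, the master ends the round with norm at most $5\varepsilon$ when $C$ is large. The gradient term in each exchange is $O(\varepsilon)$, again by (10).

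The master starts round $0$ at $x_0$ and starts each subsequent round within $5\varepsilon$ of zero. Thus the exchanges produce the points (2), up to $O(\varepsilon)$. This constant is the same in every round, because (10) resets the error.

By induction, (10) holds through round $2n-1$. In that round, replica $n$ is within $3\varepsilon$ of $u_*$, and all other replicas are within $3\varepsilon$ of zero. Smoothness gives the first assertion of Statement 2.

**Reaching the master.** From this point on, write each model as $mu_*+z$ with $z\perp u_*$. Near the segment $[0,u_*]$, Lemma 2(c) gives

$$f=\phi(m)+Q(z),$$

where $|\phi''|\le L$ and

$$\phi'(m)=m\quad(m\le\delta),\qquad \phi'(m)=(\Lambda+1)(m-1)\quad(m\ge\alpha^2/2).$$

Since $\eta L\le1/2\le\beta$, both $m\mapsto m-\eta\phi'(m)$ and $m\mapsto\beta m-\eta\phi'(m)$ are nondecreasing.

Suppose a replica starts a round within $O(\varepsilon)$ of the segment. Its component $z$ contracts. Its coordinate $m$ is bounded above and below by the linear recursions started near $1$ and $0$, with errors $2\eta\varepsilon$ of the corresponding signs. It therefore stays near the segment and reaches its exchange with

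$$\|z\|\le3\varepsilon,\qquad -3\varepsilon\le m\le1+3\varepsilon.$$

If it started with $m\ge3\alpha^2/4$, the same comparison gives $m\ge1-3\varepsilon$. Call a replica satisfying this last bound *captured*.

The master continues to satisfy the displayed bounds with $5\varepsilon$ in place of $3\varepsilon$. Let $\bar m$ be its coordinate. An exchange gives the replica the coordinate

$$m'=\beta m-\eta\phi'(m)+\alpha\bar m+O(\varepsilon).$$

By monotonicity, $\beta m-\eta\phi'(m)$ lies in $[-O(\varepsilon),\beta+O(\varepsilon)]$. Thus every replica starts its next round within $O(\varepsilon)$ of the segment, with a constant independent of the round.

A captured replica has $m'\ge\beta-O(\varepsilon)$, so it is captured again. It also leaves the master with $\bar m\ge\alpha-O(\varepsilon)$. The next replica to exchange then has $m'\ge\alpha^2-O(\varepsilon)$ and is captured in its following round.

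Capture therefore spreads around the cyclic order, with one extra round needed to pass from replica $N$ to replica $1$. All replicas are captured by round $2n-1+N$. At the end of that round and all later rounds, the master is within $O(\varepsilon)+2\beta^N=O(\varepsilon)$ of $u_*$. Since $2n+N\le2N$, Statement 2 follows for small $\varepsilon$. □

### C. PROOF OF STATEMENT 3

Fix the random seed. We first use the independent vectors, without conditioning on $\mathcal E$. Count the output as a final query, and let $T\le2e^{cd}$ be the number of steps.

A *trial* runs the algorithm from a specified step and a specified memory string until step $T$. Within a trial, a node is *revealed* once a query hits or opens it. A *surprise* is a hit on a node that was not revealed at an earlier step of that trial. Each node gives at most one surprise.

**Lemma 3:** *For a fixed starting step and memory string, the probability of at least $j$ surprises is at most $\kappa^j$, where*

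$$\kappa=T|V|\exp\big(-\delta^2(d-2)/8\big).$$

*Proof:* Order surprises by step, breaking ties by a fixed order on $V$. There are at most $(T|V|)^j$ possible lists of the first $j$ surprises. Fix one list and define an auxiliary run that draws hidden vectors only when it exposes them.

At each step, the auxiliary run computes its query and proceeds as follows.

1) It exposes the nodes listed as surprises at this step. It aborts if one was already exposed or is not hit.
2) It finds the hits among exposed nodes and exposes the nodes opened by those hits, including $(1,1)$.
3) It answers the query using (6), with every unexposed vector replaced by zero.

The run stops after checking the last listed surprise.

Given its history, all unexposed vectors are still independent with their original distribution. By Hoeffding's inequality, each check in step 1 succeeds with conditional probability at most $\exp(-\delta^2(d-2)/8)$.

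If the true trial has the specified list, Lemma 1 shows inductively that the two runs make the same queries through the last listed step. All $j$ checks then succeed. Multiplying their probability bounds and summing over lists proves the lemma. □

**Lemma 4:** *Suppose the full execution has no surprises and its final query hits $*$. Then some suffix of the execution, regarded as a trial, has at least $n-2$ surprises.*

*Proof:* Consider the pyramid

$$\{(r,i):n\le r\le2n-1,\ r-n+1\le i\le n\}.$$

Its base is row $n$, and its top is $*$. Each node above the base has two parents, both in the pyramid.

We use the following tracing rule. If a node above the base is hit during a trial and gives no surprise in that trial, then both of its parents were hit together at an earlier step of the trial. Indeed, the node must have been opened before its first hit.

A *chain* consists of a parent-to-child path $t_1,\dots,t_n=*$ from the base and steps $k_1<\dots<k_n$ with the following property. The query at step $k_j$ hits $t_j$, and, if $j<n$, it also hits the other parent $t_j'$ of $t_{j+1}$.

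Tracing backward in the full execution produces a chain. Choose one with $k_1$ as large as possible, and consider the suffix that starts at step $k_1+1$.

For each $2\le j\le n-1$, extend the edge from $t_{j+1}$ to $t_j'$ in a straight line to the base. That is, keep the second index constant if that edge does so, and otherwise decrease it by one in each row. Let this line start at $t_j'$.

The line avoids $t_j$ and all ancestors of $t_j$. In the first case, its second index is larger than theirs. In the second case, its value of $r-i$ is larger than theirs. Every line with a smaller index $j$ consists of ancestors of $t_j$. Hence the $n-2$ lines are pairwise disjoint.

The node $t_j'$ is hit in the suffix, at step $k_j$. If its line contained no surprise of the suffix, we could trace backward along the line to the base without leaving the suffix. Joining the result to $t_{j+1},\dots,t_n$ would give a chain that starts after $k_1$, a contradiction. Thus each line contains a surprise. □

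By (8), a successful output hits $*$. The full execution starts from a fixed string, so Lemma 3 bounds its probability of having any surprise by $\kappa$. Otherwise, Lemma 4 applies. Every suffix is one of at most $T2^M$ trials with a fixed starting step and string.

A union bound, followed by conditioning on $\mathcal E$, gives

$$\Pr\big(f(\hat x)<f^*+1\big)\le2\big(\kappa+T2^M\kappa^{n-2}\big),\tag{11}$$

where $\hat x$ is the output.

Since $T\le2e^{cd}$ and $|V|\le2e^{2cd}$, we have $\kappa\le e^{-6cd}$ for sufficiently small $c$ and large $d$. Using $M\le cnd$, $n-2\ge n/3$, and $n\ge3$, the right-hand side of (11) is at most

$$6e^{-2cd}\le e^{-cd}.$$

The bound holds for every seed, which completes the proof of Theorem 1. □

## APPENDIX B
## PROOF OF THEOREM 2

The proof uses checkpointing and a change in the order of the loops. Let $z_r$ be the master at the start of round $r$, so that $z_0=x_0$.

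Suppose $z_0,\dots,z_r$ have been stored. Copy them into working vectors $y_0,\dots,y_r$. For each $i=1,\dots,N$, start one replica at $x_0$ and replay its rounds $0,\dots,r$. In round $k$, let it exchange with $y_k$. Then discard the replica.

By induction on $i$, the vector $y_k$ just before this exchange equals the master just before replica $i$ exchanges in round $k$ of Algorithm 1. The replay is therefore exact, and at the end $y_r=z_{r+1}$.

Performing this procedure for $r=0,\dots,K-1$ generates every iterate. It stores $2K+O(1)$ vectors. Each of the $K$ passes uses at most $NK\tau$ gradient evaluations, which is the cost of the original run. □
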